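# When Do the Actors Agree? Policy Consensus without Averaging in Distributed Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a distributed actor-critic method in which each agent trains a copy of the joint Gaussian policy, executes one coordinate of it, and never averages it with other copies. We ask whether the copies agree when the executed policy converges. With square-summable step-sizes they do not. With slower steps and an exact critic, they agree for all nondegenerate features of dimension at most two, but can disagree forever in every higher dimension. A sufficiently rich critic learned online gives agreement in every dimension, even when it converges to the exact critic.

## 1. INTRODUCTION

In distributed multi-agent reinforcement learning (MARL), agents with private rewards cooperate over a network. In Zhang et al. (2018) each agent stores only its own part of the policy. In Zhang and Zavlanos (2019) each agent stores the whole policy, and a consensus step makes the copies agree. Heredia and Mou (2019) take a third route. Each agent stores the whole policy and executes one coordinate of it, but only the critics are averaged. Their stated goal is that every copy approach the optimal policy. This raises the question of whether shared experience alone brings the copies together.

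The closest results concern policy gradients computed on another policy's data without importance weights. Arnal et al. (2025) show that the expected update has a phase transition when the baseline equals the value of the sampling policy. Marek and Ryabinin (2026) identify a drift toward the sampler and note that an exact value function cancels it. An exact critic therefore puts our problem at the point where mean dynamics give no answer.

Noise can stabilize a linear system (Arnold et al., 1983), and Lyapunov exponents decide local attraction for stochastic gradient descent (Ziyin et al., 2023). The difficulty is to find the sign of the exponent. For isotropic gradient noise it changes at dimension four (Le Jan, 1985; Baxendale and Harris, 1986). For planar systems, Comtet et al. (2013) express the exponent through hypergeometric functions.

In this paper we determine the sign for all nondegenerate planar features, and show that without isotropy agreement can fail in dimension three. We convert these signs into global almost sure statements for the projected algorithm with Markov data. We then show that learning the critic changes the answer. Thus the usual two-timescale replacement of the critic by its limit is not valid for this question.

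*Notation.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\hat z=z/|z|$. The Beta function is $\mathrm B$. The history up to and including the state $x(t)$ is $\mathcal F_t$. Letters introduced in a proof are local to it.

## 2. PROBLEM FORMULATION

Consider $m\ge2$ agents controlling a Markov plant with state $x(t)$ and input $u(t)\in\mathbb R^m$, both observed by all agents. Let $R=\frac1m\sum_i r_i$ be the average reward and $\gamma\in(0,1)$ the discount factor. Given features $\chi(x)\in\mathbb R^d$, the policies are

$$\pi_\theta(x,\cdot)=\mathcal N(\theta^\top\chi(x),\sigma^2I),\qquad\theta\in\mathbb R^{d\times m}.$$

Their value functions are $Q_\theta$ and $V_\theta$, and $A_\theta=Q_\theta-V_\theta$ is the advantage.

Agent $i$ holds a matrix $\theta_i(t)$ with columns $\theta_i^1,\dots,\theta_i^m$. It samples from $\pi_{\theta_i}$, independently of the others, and executes coordinate $i$. The plant is therefore driven by $\pi_{\theta(t)}$, where the *executed parameter* $\theta(t)$ has columns $\theta^j=\theta_j^j$.

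Fix $i\ne j$ and let

$$z(t)=\theta_i^j(t)-\theta^j(t),$$

which is the error in agent $i$'s model of agent $j$. The **problem** is to decide whether $z(t)\to0$ when $\theta(t)$ converges to a point $\theta^*$.

## 3. THE UPDATE

### 3.1 Critic Training

We suppose that the critics are in consensus, so all agents use the same advantage estimate $A(t)$. We compare two critics.

The *exact critic* is $A(t)=A_{\theta(t)}(x(t),u(t))$. It is the two-timescale limit when there is no approximation error.

The *online critic* uses features $\eta_t=\eta(x(t))$ and $\phi_t=\phi(x(t),u(t))$. With the target $T_t=R(x(t),u(t))+\gamma v(t)^\top\eta_{t+1}$, it is

$$\begin{aligned}
v(t+1)&=v(t)+\alpha(t)\,(T_t-v(t)^\top\eta_t)\,\eta_t,\\
w(t+1)&=w(t)+\alpha(t)\,(T_t-w(t)^\top\phi_t)\,\phi_t,\\
A(t)&=w(t)^\top\phi_t-v(t)^\top\eta_t.
\end{aligned}\tag{1}$$

These are the temporal-difference recursions for the two critic problems of Heredia and Mou (2019), without regularization.

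### 3.2 Actor Training

Each agent follows the actor update of Heredia and Mou (2019):

$$\theta_i(t+1)=\Gamma\big(\theta_i(t)+\beta(t)A(t)\nabla_{\theta_i}\log\pi_{\theta_i}(x(t),u(t))\big).\tag{2}$$

Here $\Gamma$ projects each column onto the ball of radius $\varrho$ centered at $0$. Column $j$ of the score is $\chi\,(u_j-\chi^\top\theta_i^j)/\sigma^2$. Hence the disagreement before projection is

$$z^+(t)=(I-\beta(t)G_t)z(t),\qquad G_t=\sigma^{-2}A(t)\chi(x(t))\chi(x(t))^\top.\tag{3}$$

If $z$ ever vanishes, it stays zero. For the exact critic, $\mathbb E[G_t\mid\mathcal F_t]=0$.

## 4. MAIN RESULT

Fix $\theta^*$. For the exact critic put $A^*=A_{\theta^*}$. For the online critic, also fix $(v^*,w^*)$ and put $A^*=w^{*\top}\phi-v^{*\top}\eta$. We use the following assumptions.

**(A1)** The functions $R,\chi,\eta,\phi$ are bounded.

**(A2)** The columns of $\theta^*$ lie in the open ball, and the state chain under $\pi_{\theta^*}$ is uniformly ergodic. We write $\mathbb E_*$ for the stationary expectation over $(x,u)$.

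**(A3)** $\beta(t)=\beta_0(t+1)^{-b}$ with $0<b<1$. We put $\tau(t)=\sum_{s<t}\beta(s)^2$.

**(A4)** The measure $\nu(S)=\sigma^{-4}\,\mathbb E_*[(A^*)^2\mathbf 1\{\chi(x)\in S\}]$ is nondegenerate. That is, it is not carried by $\{0\}$, or by $E\cup E^\perp$ for a subspace $E$ with $0<\dim E<d$.

**(A5)** For the online critic, $\alpha(t)=\alpha_0(t+1)^{-a}$ with $0<a<b/2$. Each entry of $\chi\chi^\top$ is a linear combination of the entries of $\eta$, and also of those of $\phi$.

Choose symmetric matrices $S_k$ with $\sum_kS_k\otimes S_k=\int yy^\top\otimes yy^\top d\nu(y)$. Let $\Phi$ solve the Itô equation $d\Phi=\sum_kS_k\Phi\,dW_k$ with $\Phi_0=I$, where the $W_k$ are independent Brownian motions. The generator of $\Phi_sz$ and the top Lyapunov exponent are

$$Lf(z)=\frac12\int(y^\top z)^2\,y^\top\nabla^2f(z)\,y\,d\nu(y),\qquad
\lambda=\lim_{s\to\infty}\frac1s\mathbb E\log\|\Phi_s\|.$$

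Let $\mathcal E$ be the event that $\theta(t)\to\theta^*$ and $z(t)\neq0$ for all $t$. For the online critic, $\mathcal E$ also requires $(v(t),w(t))\to(v^*,w^*)$.

**Theorem 1 (exact critic).** Under (A1)–(A4), the following hold almost surely on $\mathcal E$.

1. If $b>1/2$, then $z(t)\not\to0$.
2. If $b\le1/2$ and $\lambda<0$, then $\log|z(t)|/\tau(t)\to\lambda$. In particular, $z(t)\to0$.
3. If $b\le1/2$ and $\lambda>0$, then $|\theta_i^j(t)|=\varrho$ infinitely often. In particular, $z(t)\not\to0$.

**Theorem 2 (sign of the exponent).** Let $\nu$ be finite, compactly supported and nondegenerate.

1. If $d\le2$, then $\lambda<0$.
2. Let $d\ge3$ and $k=(d-2)/2$. Let $\nu$ be the law of $\mathrm{diag}(1,1,\sqrt\epsilon,\dots,\sqrt\epsilon)\,\xi$, where $\xi$ is uniform on the sphere of radius $(d(d+2))^{1/4}$. As $\epsilon\downarrow0$,
$$\lambda\sim\left(k-\tfrac13\right)\mathrm B\!\left(k,\tfrac23\right)(\epsilon/3)^{2/3}>0.$$

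**Theorem 3 (online critic).** Under (A1)–(A5), the following hold almost surely on $\mathcal E$, for every $d$. If $b>1/2$, then $z(t)\not\to0$. If $b\le1/2$, then

$$\limsup_{t\to\infty}\frac{\log|z(t)|}{\tau(t)}\le-\frac12\lambda_{\min}\Big(\int|y|^2yy^\top d\nu\Big)<0.$$

**Remark.** For rotation-invariant $\nu$, direct calculation gives $\lambda=L\log|z|=\frac{d-4}{2d(d+2)}\int|y|^4d\nu$. This is the known isotropic threshold. Theorem 2 shows that an arbitrarily weak third feature can already destroy agreement. Its fractional power resembles the singularity of Derrida and Hilhorst (1983).

**Remark.** Heredia and Mou (2019) assume square-summable steps, which here means $b>1/2$. Their argument applies the on-policy gradient identity to each agent's score, and this is justified only for the executed column. By Theorem 1, the other columns need not reach $\theta^*$ even when the critic has no bias.

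The proofs use three lemmas. The first controls the projection. Put $r_0=(\varrho-|\theta^{*j}|)/2$.

**Lemma 1.** On $\mathcal E$, for all large $t$, either $z(t+1)=z^+(t)$, or

$$|\theta_i^j(t+1)|=\varrho,\qquad|z(t+1)|\ge r_0,\qquad z(t+1)^\top Pz(t+1)\le z^+(t)^\top Pz^+(t)$$

for every symmetric $P$ with $\|P-I\|\le r_0/(2\varrho)$. Moreover, $|z(t+1)-z(t)|=o(|z(t)|)$.

*Proof.* For large $t$, the column $c=\theta^j(t+1)$ has $|c|\le\varrho-r_0$, so it was not projected. Thus $\theta_i^j(t+1)=\Gamma(c+z^+)$. If $\Gamma$ acts, it moves a point $sn$, with $|n|=1$, inward to $s=\varrho$. For $s\ge\varrho$,

$$\tfrac12\tfrac{d}{ds}(sn-c)^\top P(sn-c)\ge s-|c|-\|P-I\|(s+|c|)\ge0.$$

This proves the alternative. On $\mathcal E$ the matrices $G_t$ are bounded, so $|z^+-z|=o(|z|)$. The displacement caused by $\Gamma$ is at most $|c+z^+-\theta_i^j(t)|\le|c-\theta^j(t)|+|z^+-z|$. This tends to zero, and the displacement occurs only when $|z(t+1)|\ge r_0$. ∎

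The second lemma is a form of Poisson-equation averaging (Benveniste et al., 1990).

**Lemma 2.** Let $b\le1/2$, let $g$ be bounded and measurable, and let $h_t$ be bounded and adapted. Almost surely on $\{\theta(t)\to\theta^*,\ h_{t+1}-h_t\to0\}$,

$$\sum_{s<t}\beta(s)^2h_s\big(g(x(s),u(s))-\mathbb E_*g\big)=o(\tau(t)).$$

*Proof.* Since $\sum\beta(s)^2/\tau(s+1)^2<\infty$, martingale convergence and Kronecker's lemma give

$$\sum_{s<t}\beta(s)d_s=o(\tau(t))\tag{4}$$

for bounded martingale differences $d_s$.

Let $P_*$ be the state kernel under $\pi_{\theta^*}$, and let $g_*(x)$ be the mean of $g(x,\cdot)$ under that policy. By (A2), $H=\sum_{k\ge0}P_*^k(g_*-\mathbb E_*g)$ is bounded. Put

$$Y_s=g(x(s),u(s))-\mathbb E_*g+H(x(s+1))-H(x(s)).$$

Its conditional mean given $\mathcal F_s$ vanishes when $\theta(s)=\theta^*$. The policies are Lipschitz in $\theta$ in total variation, uniformly in $x$, so in general this mean is $O(|\theta(s)-\theta^*|)$. By (4), $\sum\beta(s)^2h_sY_s=o(\tau(t))$. Summation by parts bounds the contribution of $H$ by a constant times $1+\sum|\beta(s+1)^2h_{s+1}-\beta(s)^2h_s|$, which is $o(\tau(t))$. ∎

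Call $f$ *logarithmic* if it is smooth on $\mathbb R^d\setminus\{0\}$ and $f(cz)=f(z)+\log c$ for $c>0$. Such test functions are classical (Khasminskii, 2012).

**Lemma 3.** For each $\epsilon>0$, some logarithmic $f$ satisfies $|Lf-\lambda|\le\epsilon$. For every logarithmic $f$, the mean of $Lf$ under any stationary law of the direction of $\Phi_sz$ is $\lambda$.

*Proof.* We use the following result (Furstenberg and Kifer, 1983; Benoist and Quint, 2016, Ch. 4). Suppose that i.i.d. invertible matrices satisfy $\mathbb E\log^+\|M_1^{\pm1}\|<\infty$, and that no nonzero proper subspace is almost surely invariant. Then $n^{-1}\mathbb E\log|M_n\cdots M_1z|$ converges to the top exponent, uniformly over unit $z$.

The matrices $\Phi_s^{\pm1}$ have all moments, locally uniformly in $s$. Suppose $\Phi_1$ preserves a nonzero proper subspace $E$. For $z\in E$ and $e\perp E$, the martingale $e^\top\Phi_sz$ vanishes on $[0,1]$. Its quadratic variation then gives $\int(y^\top e)^2(y^\top z)^2d\nu=0$, contrary to (A4). So the cited result applies.

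Put $f(z)=n^{-1}\int_0^n\mathbb E\log|\Phi_sz|\,ds$. The moment bounds allow differentiation under the expectation, so $f$ is logarithmic. The backward equation gives $Lf(z)=n^{-1}\mathbb E\log|\Phi_n\hat z|$, which proves the first claim. The second follows from Itô's formula, started from the stationary law. ∎

**Proof of Theorem 1.** *Part 1.* Suppose $z(t)\to0$. By Lemma 1, for large $t$,

$$\log|z(t+1)|-\log|z(t)|=-\beta(t)\hat z(t)^\top G_t\hat z(t)+O(\beta(t)^2).$$

The first terms are increments of an $L^2$-bounded martingale, and the errors are summable. So $\log|z(t)|$ has a finite limit, a contradiction.

Now let $b\le1/2$. Let $F$ be smooth off the origin, with $|z|^k\|\nabla^kF(z)\|$ bounded for $k=1,2,3$. We claim that

$$\sum_{s<t}\big[F(z^+(s))-F(z(s))\big]=\sum_{s<t}\beta(s)^2LF(z(s))+o(\tau(t)).\tag{5}$$

Expand the left side using (3). The linear terms are $o(\tau)$ by (4), and the remainders are $O(\beta^3)$. In the quadratic terms we may replace $A_{\theta(s)}$ by $A^*$, since the Bellman contraction gives $\sup|A_\theta-A^*|=O(|\theta-\theta^*|)$. Then apply Lemma 2 to the entries of $(A^*)^2\chi^{\otimes4}$, with the entries of $z\otimes z\otimes\nabla^2F(z)$ as weights. These weights have vanishing increments by Lemma 1. This proves (5).

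If $\Gamma$ acts on $\theta_i^j$ only finitely often, the left side of (5) eventually telescopes. Lemma 3 then gives

$$\log|z(t)|/\tau(t)\to\lambda.\tag{6}$$

*Part 3.* Since $|z|\le2\varrho$, (6) is impossible when $\lambda>0$. So $\Gamma$ acts infinitely often.

*Part 2.* We construct a test function that the projection cannot increase. Choose a logarithmic $f$ with $Lf\le\lambda/2$, and add a constant so that $f\ge1$ for $|z|\ge r_0$. Choose $r_1$ such that $f\le-1$ for $|z|\le2r_1$. For $f_2=-|z|^{-q}$,

$$Lf_2=-\frac q2|z|^{-q}\int\big[(q+2)(y^\top\hat z)^4-|y|^2(y^\top\hat z)^2\big]d\nu.$$

By (A4), we can fix $q$ so large that this is negative everywhere.

Put $K=1+r_1^{-q}$. Let $\omega$ be smooth and concave, with $\omega(s)=\min(s,0)$ for $|s|\ge1$. Define

$$F=Kf\ \text{ for }|z|<2r_1,\qquad F=f_2+\omega(Kf-f_2)\ \text{ for }|z|>r_1.$$

The definitions agree on the overlap. Since $0\le\omega'\le1$ and $\omega''\le0$, we have $LF\le\max(KLf,Lf_2)\le-c<0$ for $0<|z|\le2\varrho$.

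For $|z|\ge r_0$ we have $F=f_2$, which increases with $|z|$. Lemma 1 therefore gives $F(z(t+1))\le F(z^+(t))$ for large $t$. By (5), $F(z(t))\to-\infty$, so $z(t)\to0$. By Lemma 1 the projection eventually stops acting, and (6) applies. ∎

**Proof of Theorem 2.** *Part 1.* For $d=1$, $\lambda=-\frac12\int y^4d\nu$. For $d=2$ we write $-\lambda$ as a sum of two nonnegative terms. The series used below is of the hypergeometric type found by Comtet et al. (2013).

Scale $\nu$ so that $|y|^4d\nu$ is a probability measure, with expectation $\mathsf E$. Write

$$2\hat y\hat y^\top=\begin{pmatrix}1+n_1&n_2\\n_2&1-n_1\end{pmatrix},\qquad n_1^2+n_2^2=1.$$

Rotating $y$ rotates $n$ by twice the angle. So we may assume

$$\mathsf En_1n_2=0,\qquad\mathsf En_1^2=s^2,\qquad\mathsf En_2^2=s^2(1-r^2),$$

with $0<s\le1$ and $0\le r\le1$. Nondegeneracy gives $r<1$. Put

$$g=g_1+ig_2=\frac{n_1}{s}+\frac{in_2}{s\sqrt{1-r^2}},\qquad\mu=\mu_1+i\mu_2=\mathsf Eg.$$

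The variables $g_1,g_2$ are orthonormal, so $|\mu|\le1$ by Bessel's inequality.

Use the coordinates $Z(z)=\sqrt{1+r}\,z_1+i\sqrt{1-r}\,z_2$ and $\zeta=Z/\bar Z=e^{i\vartheta}$. Then

$$W:=2Z(\hat y\hat y^\top z)/Z(z)=1+s(g\bar\zeta-irg_2).$$

Since $\mathsf Eg^2=0$ and $\mathsf E[gg_2]=i$,

$$-8L\log Z=\mathsf EW^2=1-s^2r^2-2isr\mu_2+2s(\mu+sr)\bar\zeta.\tag{7}$$

Thus $\vartheta$ is a diffusion with variance rate and drift

$$S=\mathsf E(\operatorname{Im}W)^2=s^2|1-r\zeta|^2,\qquad D=\tfrac s2\big[r\mu_2+\operatorname{Im}((\bar\mu+sr)\zeta)\big].$$

A density $p$ is stationary if $(Sp)'=2Dp$. With $c=(sr-\bar\mu)/(2s)$, this equation reads

$$p'/p=-2\operatorname{Im}(c(\zeta-r))/|1-r\zeta|^2.$$

It is solved by $p=|F(\zeta)|^2$, where $(1-r\zeta)F'(\zeta)=cF(\zeta)$. The function $F=\sum f_k\zeta^k$ is holomorphic near the closed unit disk, and

$$(k+1)f_{k+1}=(rk+c)f_k.$$

Normalize $\sum|f_k|^2=1$ and put $H=\sum|f_k|^2/(k+1)\le1$. The stationary mean of $\bar\zeta$ is $\sum f_{k+1}\bar f_k=r-(r-c)H$.

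Now average the real part of (7), using Lemma 3 and $2s(r-c)=\bar\mu+sr$. This gives

$$-8\lambda=(1-|\mu|^2)+(1-H)\,|\mu+sr|^2.\tag{8}$$

Both terms are nonnegative. If the first vanishes, then $|\mu|=1>sr$. Hence $\mu+sr\ne0$ and $c\neq0$. The latter gives $f_1\ne0$ and so $H<1$. Thus $\lambda<0$.

*Part 2.* Let $C=\mathrm{diag}(1,1,\epsilon,\dots,\epsilon)$ with $\epsilon<1$. The diffusion matrix is

$$\int(y^\top z)^2yy^\top d\nu=(z^\top Cz)C+2Czz^\top C.$$

Write $z=(z',z'')\in\mathbb R^2\times\mathbb R^{d-2}$, $\ell=\log(|z''|/|z'|)$ and $X=e^{2\ell}$. Where both blocks are nonzero,

$$L\log|z'|=-1,\qquad L\ell=1+(k-2)\epsilon^2+(k-1)\epsilon/X,$$

and $\ell$ has variance rate $S=3-4\epsilon+3\epsilon^2+\epsilon(X+X^{-1})$.

Define $\delta\in(0,1)$, $D$ and $q$ by

$$\epsilon(\delta^{-1}+\delta)=3-4\epsilon+3\epsilon^2,\quad D=\epsilon(\delta^{-1}-\delta),\quad Dq=1+(k-2)\epsilon^2-(k-1)\epsilon\delta.$$

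Put

$$Y=\frac{X+\delta}{X+\delta^{-1}}\in[\delta^2,1],\qquad h(Y)=(Y-\delta^2)^{k-1}Y^{q-k+1}.$$

Substitution gives $S\,dY/d\ell=2DY$ and $L\ell=DYh'/h$. So if $f=\log|z'|+g(\ell)$ with $g'(\ell)=\Psi(Y)$, then $Lf=-1+DY(h\Psi)'/h$. Choose

$$\Psi(Y)=\frac{h(1)}{J\,h(Y)}\int_{\delta^2}^Y\frac{h(p)}p\,dp,\qquad J=\int_{\delta^2}^1\frac{h(p)}p\,dp.$$

Then $Lf$ equals the constant $-1+Dh(1)/J$.

We check that $f$ is logarithmic. The function $\Psi$ is smooth on $[\delta^2,1]$, with $\Psi(\delta^2)=0$ and $\Psi(1)=1$. Since $2\,d\ell/dY=(Y-\delta^2)^{-1}+(1-Y)^{-1}$, the function $g+\frac12\log(1-Y)$ is smooth in $Y$ on this interval. Also,

$$1-Y=\frac{(1-\delta^2)|z'|^2}{|z'|^2+\delta|z''|^2}.$$

So $f$ is $\frac12\log(|z'|^2+\delta|z''|^2)$ plus a smooth function of $Y$, as required. By Lemma 3,

$$\lambda=-1+D(1-\delta^2)^{k-1}/J.\tag{9}$$

Integrating the derivative of $p^{q-k}(p-\delta^2)^k$ over $[\delta^2,1]$ gives

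$$qJ=(1-\delta^2)^k-(k-q)\,\delta^{2q}\int_1^{\delta^{-2}}p^{q-k-1}(p-1)^{k-1}dp.$$

As $\epsilon\downarrow0$, we have $\delta\sim\epsilon/3$, $q=\frac13+O(\epsilon)$ and $Dq=1+O(\epsilon^2)$. The last integral tends to $\mathrm B(k,\frac23)$ by dominated convergence. Substituting in (9) proves the claim. ∎

**Proof of Theorem 3.** The key fact is that the online critic records the running sum of the matrices in (3). By (A5), there are linear maps $\mathcal L_1,\mathcal L_2$ into the symmetric matrices with $\mathcal L_1\eta=\mathcal L_2\phi=\chi\chi^\top/\sigma^2$. Put $K_t=\mathcal L_1v(t)-\mathcal L_2w(t)$. The common target in (1) cancels, leaving

$$K_{t+1}-K_t=\alpha(t)G_t.\tag{10}$$

As in classical averaging, we can now remove the first-order noise by a change of norm. Put $N_t=\beta(t)K_t/\alpha(t)$ and $B_t=\beta(t)G_t$. On $\mathcal E$, both $K_t$ and $G_t$ are bounded. Hence $N_t=O(\beta/\alpha)$ and

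$$N_{t+1}=N_t+B_t+O(t^{a-b-1}).$$

Let $P(N)=I+2N+2N^2$. Multiplying out, without assuming that $N$ and $B$ commute, gives

$$(I-B)P(N+B)(I-B)=P(N)-B^2+O\big(\|B\|(\|N\|+\|B\|)^2\big).$$

For $N_t$ and $B_t$, the error is $O(\beta^3/\alpha^2)$. This is $o(\beta^2)$ because $a<b/2$.

Set $U_t=z(t)^\top P(N_t)z(t)$, so that $U_t/|z(t)|^2\to1$. By Lemma 1, for large $t$,

$$\log U_{t+1}-\log U_t\le-\beta(t)^2|G_t\hat z(t)|^2+o(\beta(t)^2)+O(t^{a-b-1}),\tag{11}$$

with equality when $\Gamma$ does not act.

Suppose $b>1/2$ and $z(t)\to0$. Then equality eventually holds and the right side is summable. So $\log U_t$ has a finite limit, a contradiction.

Suppose $b\le1/2$. We may replace $A(t)$ by $A^*(x(t),u(t))$ in (11) at a cost of $o(\beta^2)$. Lemma 2, with the entries of $\hat z\hat z^\top$ as weights, gives

$$\log U_t\le-\sum_{s<t}\beta(s)^2\,\hat z(s)^\top\Big(\int|y|^2yy^\top d\nu\Big)\hat z(s)+o(\tau(t)).$$

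The matrix is positive definite by (A4), which finishes the proof. ∎

## 5. AN EXAMPLE

We now give a plant on which the required convergence can be proved and the two critics have opposite effects.

Fix $d\ge3$ and take a measure from Theorem 2 with $\lambda>0$. The exponent and nondegeneracy depend only on fourth moments. Scaling the measure or its support preserves nondegeneracy and the sign of $\lambda$. By Carathéodory's theorem, there is therefore a finitely supported, nondegenerate probability measure $\mu$ with positive exponent and $\beta_0|x|^2<\sigma^2$ on its support.

Let the states be drawn independently from $\mu$, whatever the inputs. Set

$$\chi(x)=x,\qquad r_i=\mathbf 1\{|u_i|\le1\}.$$

Let $\eta$ be the indicator vector of $x$, and $\phi$ the indicator vector of $(x,r_1,\dots,r_m)$. Take $b\le1/2$, $a<b/2$ and $\alpha_0\le1$. Initialize the critics at zero, and draw all initial actor columns independently from densities on the ball.

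**Proposition 1.** Almost surely, under either critic, the executed parameter converges to the optimum $\theta^*=0$. The online critic converges to the exact value functions, and under it all copies converge to $0$. Under the exact critic, every unexecuted column reaches the boundary of the ball infinitely often.

*Proof.* Put $p(c)=\mathbb P(|c+\sigma\xi|\le1)$, with $\xi$ standard normal. For a constant $c_\theta$,

$$Q_\theta=R+c_\theta,\qquad V_\theta(x)=\frac1m\sum_jp(x^\top\theta^j)+c_\theta.$$

These functions are represented exactly by parameters $w_\theta,v_\theta$ that are Lipschitz in $\theta$. The function $p$ is maximal at $0$, and on each bounded set $c\,p'(c)\le-\kappa c^2$ for some $\kappa>0$. At $\theta^*=0$, the measure $\nu$ is a positive multiple of $\mu$. So (A1)–(A5) hold with $(v^*,w^*)=(v_0,w_0)$.

*Convergence.* We use a standard fact. Let $a_t$ be $\alpha(t)$ or $\beta(t)$, and suppose $U_t\ge0$ satisfies

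$$U_{t+1}\le U_t+a_t(Y_t+o(1)),\qquad\mathbb E[Y_t\mid\mathcal F_{t-1}]\le-cU_t+o(1),$$

where $c>0$ and $Y_t$ is $\mathcal F_{t+1}$-measurable and bounded in every $L^k$. Then $U_t\to0$ almost surely. Indeed, $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]$ is a sum of two martingale difference sequences. After unrolling the recursion, Burkholder's inequality bounds their contribution by $O(\sqrt{a_t})$ in every $L^k$. The Borel–Cantelli lemma finishes the argument.

The critics stay bounded, since (1) forms convex combinations coordinatewise and $\gamma<1$. Almost surely, $\theta(t+1)-\theta(t)=o(\alpha(t))$. Take $U$ to be $|v-v_\theta|^2$, $|w-w_\theta|^2$ and $|\theta|^2$ in turn, with $Y_t$ the coefficient of the step-size in its update. The projection does not increase $|\theta|$.

The parameters change by $o(1)$ in one step, both almost surely and in conditional mean, and $x(t)$ is independent of $\mathcal F_{t-1}$. So, up to $o(1)$, the conditional means are averages over $x\sim\mu$ at the current parameters. For some $c,C>0$, these averages are bounded above, respectively, by

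$$-c|v-v_\theta|^2,\qquad-c|w-w_\theta|^2+C|v-v_\theta|,\qquad-c|\theta|^2+C(|v-v_\theta|+|w-w_\theta|).$$

The first bound uses $\gamma<1$. The second uses the uniformly positive probability of every value of $(x,r_1,\dots,r_m)$. The third uses the exact mean update $m^{-1}\mathbb E[x\,p'(x^\top\theta^j)]$ of column $j$. Hence all three quantities tend to zero. For the exact critic only the third bound is needed, without its error terms.

Theorem 3 now gives agreement under the online critic.

*No merging.* It remains to show that, under the exact critic, $z(t)\ne0$ for all $t$. Condition on the executed trajectory, which is independent of $\theta_i^j(0)$. Since $|A(t)|\le1$, every $I-\beta(t)G_t$ is invertible. Thus $\theta_i^j(t)$ is obtained from $\theta_i^j(0)$ by invertible affine maps and radial projections.

Under either kind of map, the preimage of a finite union of lines lies in a finite union of lines. The initial values that ever give $z(t)=0$ therefore lie in countably many lines, which is a null set. Hence $\mathbb P(\mathcal E)=1$, and part 3 of Theorem 1 applies. ∎

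## 6. CONCLUSION

Shared experience can replace actor averaging when the squared step-sizes are not summable. With an exact critic, agreement is guaranteed for all nondegenerate features precisely when their dimension is at most two. A sufficiently rich online critic gives agreement in every dimension, because its own updates make the first-order noise telescope.

The results concern linear Gaussian policies and critics that are identical across agents. Convergence of the executed policy, and of the online critic, is a hypothesis in the general theorems and is proved in the example. The case $\lambda=0$, persistent disagreement among critics, and the primal-dual critic recursion of Heredia and Mou (2019) are not covered.
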